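# On the Degree of the Second Stage in the Two-Stage Approach: Models in Which Efficiency Begins at Degree Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the Two-Stage (TS) estimator, a polynomial in sample quantiles fitted to simulated data, can be asymptotically efficient at a fixed degree. We consider $N$ i.i.d. observations and a scalar parameter. For regular models with finite fourth moments, we give an explicit asymptotic lower bound on the excess risk of all quadratic polynomials in the order statistics. If the quantiles are also entire functions of exponential type in the parameter, with quantitatively independent Taylor coefficients, then a cubic in $\lceil\log N\rceil$ quantiles attains the Cramér–Rao bound. For a class of log-scale models that includes the Weibull and lognormal laws with unit scale, three is the exact threshold. In Bayes mean squared error, degree one misses the rate $1/N$, degree two attains the rate but not the optimal constant, and degree three attains both.

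*Key words:* Simulation-driven estimation, Order statistics, Asymptotic efficiency, Lower bounds.

## 1 Introduction

When a system is easy to simulate, an estimator can be learned by regressing parameter values on summaries of simulated records. In system identification this is known as the *Two-Stage (TS) approach* [6], and a similar regression is used in approximate Bayesian computation [4]. Lakshminarayanan and Rojas [10] studied the version in which the summaries are sample quantiles and the regression is polynomial. They obtained consistency and asymptotic normality when the regression model represents the parameter exactly, and left efficiency for future work.

Efficiency is understood at two extremes. In regular location–scale families, linear combinations of order statistics are already efficient [3]. In more general smooth models, efficiency is achieved by indirect inference with a growing auxiliary model [14] and, as shown recently, by neural networks with a growing learned summary [8]. These results do not say what a second stage of *fixed degree* can achieve when only the number of quantiles grows. For i.i.d. data and a scalar parameter, our contributions are:

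- For regular models with finite fourth moments, we bound from below the excess risk of every quadratic second stage. The bound does not depend on the number of quantiles, their levels or the training method.
- Under an additional analytic nondegeneracy assumption, we construct an efficient cubic second stage. When the true parameter is drawn from the prior, ordinary least squares also produces one.
- For the log-scale models of Section 4, we show that degrees one, two and three behave differently, and that no constant bounds the loss at degree two over all parameter ranges.

Section 1.1 explains where the number three comes from, and Section 2 sets up the problem. The general results are in Section 3, and the log-scale models are treated in Section 4. Section 5 concludes. All proofs are in the appendix.

**Notation:** The inner product and norm of $L^2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The space $H_0^1$ consists of the absolutely continuous functions that vanish at $0$ and $1$ and have a derivative in $L^2$. For functions of $(\theta,u)$, a dot denotes $\partial_\theta$ and a prime denotes $\partial_u$. The sum of the absolute values of the coefficients of a polynomial $P$ is $|P|_1$. Constants $C$ may change between occurrences and do not depend on $N$.

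### 1.1 Motivation

Restrict a polynomial of degree $r$ in the quantiles to the segment joining two quantile functions of the model. The result is a polynomial of degree at most $r$ in one variable. Efficiency at both ends prescribes two values and two slopes. A cubic can meet these four conditions, while a quadratic can do so only if they obey the trapezoidal rule. The same deficiency makes quadrics exceptional in multivariate Hermite interpolation [1].

For the positive result, a single cubic must meet the conditions at all parameter values. Its bias must be $o(N^{-1/2})$, and its nonlinear terms must not amplify the sampling noise.

## 2 Overview of the TS Estimator

### 2.1 Problem setup

Let $\Theta$ be a nondegenerate compact interval, and let the prior $\pi$ have a positive $C^1$ density on it, also written $\pi$. Given $\theta$, the simulator produces $N$ i.i.d. observations with density $f_\theta$ and quantile function $q_\theta$. We write them as $y_j=q_\theta(U_j)$, where $U_1,\dots,U_N$ are independent and uniform on $(0,1)$. The $U_j$ are not observed.

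We denote by $\ell_\theta(u)$ the score at $y=q_\theta(u)$, and set

$$I(\theta)=\|\ell_\theta\|^2,\qquad \psi_\theta=\frac{\ell_\theta}{I(\theta)},\qquad V=\int\frac{d\pi(\theta)}{I(\theta)} .$$

Thus $V/N$ is the averaged Cramér–Rao bound. The expectation $\mathbb E_\theta$ is taken at fixed $\theta$, while $\mathbb E$ also averages over $\theta\sim\pi$.

### 2.2 TS Estimator and its Efficiency

As in [10], the first stage uses $n<N$ levels $\gamma_j=j/(n+1)$:

$$\boldsymbol h_N=\bigl(y_{(\lfloor\gamma_jN\rfloor)}\bigr)_{j=1}^n,\qquad \boldsymbol h(\theta)=\bigl(q_\theta(\gamma_j)\bigr)_{j=1}^n .$$

1. **Training phase.** Draw $m$ parameters independently from $\pi$ and simulate a record of length $N$ for each. Regress the parameters by least squares on all monomials of degree at most $r$ in $\boldsymbol h_N$.
2. **Implementation phase.** Evaluate the fitted polynomial on an independent observed record, which gives $\hat\theta_{\rm TS}$.

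**Definition 1 (Best risk at degree $r$).** Let

$$R_r(N)=\inf_P\ \mathbb E\bigl(P(y_{(1)},\dots,y_{(N)})-\theta\bigr)^2,$$

where $P$ ranges over the polynomials of degree at most $r$ in all $N$ order statistics.

Given its training data, a TS estimator of degree $r$ is such a polynomial. Its Bayes risk is therefore at least $R_r(N)$, however it was trained.

For an estimator $\hat\theta$, we write

$$W_N=\sqrt N(\hat\theta-\theta),\qquad Z_N=\frac1{\sqrt N}\sum_{j=1}^N\psi_\theta(U_j).$$

**Definition 2 (Efficiency).** A sequence of estimators is *efficient at $\theta$* if $W_N-Z_N\to0$ in probability under $\theta$.

This is the usual characterization of best regular estimators [16, Lemma 8.14]. It implies asymptotic normality with variance $1/I(\theta)$.

## 3 Efficiency Analysis of the TS Estimator

### 3.1 Main Assumptions

**Assumption 1.** The function $q_\theta(u)$ is $C^2$ on $\Theta\times(0,1)$, with $q_\theta'>0$ and $\sup_\theta\int_0^1q_\theta^4<\infty$. For each $y$, $f_\theta(y)$ is absolutely continuous in $\theta$. Moreover, $\dot q_\theta/q_\theta'\in H_0^1$, $I(\theta)>0$, and $\theta\mapsto\ell_\theta$ is continuous in $L^2$.

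**Assumption 2.** We have $q_\theta(u)=\sum_{k\ge0}a_k(u)\theta^k/k!$ with continuous $a_k$, and:

(a) On each compact $\Gamma\subset(0,1)$, $|a_k|\le C_\Gamma^{k+1}$ for all $k$.

(b) There are a compact $\Gamma_0\subset(0,1)$ and a constant $C_0$ with the following property. For all $D\ge1$ and $n\ge C_0D$, there are $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_D\in\mathbb R^n$, supported on $\{j:\gamma_j\in\Gamma_0\}$, such that

$$\|\boldsymbol\lambda_k\|_1\le C_0^D,\qquad \sum_j\lambda_{kj}\,a_l(\gamma_j)=\mathbb 1\{k=l\}\qquad(1\le k,l\le D).$$

Two comments clarify these assumptions.

1. Assumption 1 expresses ordinary regularity in quantile coordinates. Differentiating $F_\theta(q_\theta(u))=u$, where $F_\theta$ is the distribution function, gives $\ell_\theta=-(\dot q_\theta/q_\theta')'$.
2. Assumption 2 is needed only for the positive results, where it replaces the exact representability assumed in [10]. Part (b) is a quantitative form of linear independence of the $a_k$. It can be checked on one short interval of levels, as follows.

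**Lemma 1.** Suppose that $a_k=\alpha_k\beta c^k$ for $k\ge1$ on a nondegenerate compact interval $\Gamma_0\subset(0,1)$. Here the $\alpha_k$ are constants with $|\alpha_k|\ge C^{-k}$, $\beta$ is continuous, $c$ is $C^1$, and $\beta,c,c'$ have no zeros. Then Assumption 2(b) holds.

*Proof.* See Appendix A.1. ∎

This covers quantile functions of the forms $e^{\theta c(u)}$ and $(e^{\theta c(u)}-1)/\theta$.

### 3.2 Lower Bound for Quadratic Second Stages

We first express the excess risk as a distance to $Z_N$, using the argument behind the van Trees inequality [7].

**Lemma 2.** Under Assumption 1, any sequence of possibly randomized estimators with $\sup_N\mathbb EW_N^2<\infty$ satisfies

$$\mathbb EW_N^2=V+\mathbb E(W_N-Z_N)^2+o(1).$$

Next we compute the effect of displacing a quantile function. We write $q(\boldsymbol U)=(q(U_{(1)}),\dots,q(U_{(N)}))$.

**Lemma 3.** Let $q,v\in C^2(0,1)\cap L^4$, with $q'>0$ and $v/q'\in H_0^1$, and put $\sigma=-(v/q')'$. If $P$ is a polynomial of degree at most two, or a smooth function with compact support, then

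$$\mathbb E\Bigl[\frac d{dt}P\bigl((q+tv)(\boldsymbol U)\bigr)\Big|_{t=0}\Bigr]=\mathbb E\Bigl[P(q(\boldsymbol U))\sum_j\sigma(U_j)\Bigr].$$

*Proof of Lemmas 2 and 3.* See Appendix A.2. ∎

For $\theta,s\in\Theta$, let $v=q_s-q_\theta$ and $q^t=q_\theta+tv$ for $0\le t\le1$. This path is the displacement interpolation, or Wasserstein geodesic, between the two laws [11]. We call $(\theta,s)$ *admissible* if $v/(q^t)'\in H_0^1$ for all $t$ and

$$0<\kappa(\theta,s):=\sup_{0\le t\le1}\bigl\|\bigl(v/(q^t)'\bigr)'\bigr\|<\infty .$$

Thus $\kappa^2$ is the largest Fisher information along the path. For an admissible pair, define

$$\sigma_{\theta s}=-\Bigl(\frac{q_s-q_\theta}{q_\theta'}\Bigr)',\qquad A(\theta,s)=\langle\psi_\theta,\sigma_{\theta s}\rangle,$$

and the *defect*

$$\delta(\theta,s)=A(\theta,s)-A(s,\theta)-2(s-\theta).$$

If $P$ has degree at most two, then $\Phi(t)=P(q^t(\boldsymbol U))$ satisfies, for every sample,

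$$\Phi'(0)+\Phi'(1)=2\bigl(\Phi(1)-\Phi(0)\bigr).\tag{1}$$

Let $b(\theta)$ be the bias of $P$, and put $B(\theta,s)=\mathbb E_\theta[W_NN^{-1/2}\sum_j\sigma_{\theta s}(U_j)]$. Taking expectations in (1), using Lemma 3 and $\int\sigma_{\theta s}=0$, gives the finite-sample identity

$$B(\theta,s)-B(s,\theta)=2(s-\theta)+2b(s)-2b(\theta).\tag{2}$$

Efficiency would force $B$ to approach $A$, which is possible only if the defect vanishes. As in Barankin's bound [2], the obstruction links separated parameter values.

**Theorem 1 (Quadratic lower bound).** Let Assumption 1 hold.

(i) With the integral taken over the admissible pairs,

$$\liminf_{N\to\infty}NR_2(N)\ \ge\ V+\frac14\iint\frac{\delta(\theta,s)^2}{\kappa(\theta,s)^2}\,d\pi(\theta)\,d\pi(s).$$

(ii) If $(\theta,s)$ is admissible and $\delta(\theta,s)\neq0$, then no sequence of polynomials of degree at most two in the order statistics is efficient at both $\theta$ and $s$. This also holds along subsequences, and for random coefficients obtained from independent training data.

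*Proof.* See Appendix A.3. ∎

Part (ii) shows that the loss is not merely an effect of rare large errors.

### 3.3 Efficiency of Cubic Second Stages

The construction has three steps:

1. estimate the powers $\theta^k$ by affine functions of the quantiles, with negligible bias but large variance;
2. choose bounded, nearly optimal weights for finitely many quantiles;
3. use the relations $\theta^{j+1}=\theta\cdot\theta^j$ to cancel the noise from step 1 and install the weights from step 2.

The relations are quadratic and their multipliers can be estimated linearly, so the result is a cubic. The cancellation is in the spirit of Neyman's orthogonalization [13]. The noise is controlled by the following standard facts.

**Lemma 4.** Let Assumption 1 hold, and put $\boldsymbol e=\boldsymbol h_N-\boldsymbol h(\theta)$. For compact $\Gamma\subset(0,1)$, $\mathbb E_\theta|\sqrt Ne_j|^6=O(1)$ uniformly in $\theta$ and $\gamma_j\in\Gamma$. If $\gamma_j\to u\in(0,1)$, then, in mean square and uniformly in $\theta$,

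$$\sqrt Ne_j-\frac{q_\theta'(u)}{\sqrt N}\sum_i\bigl(u-\mathbb 1\{U_i\le u\}\bigr)\to0 .$$

*Proof.* See Appendix A.4. ∎

**Theorem 2 (An efficient cubic).** Let Assumptions 1–2 hold, and let $\log N\le n<N$. There are polynomials $P_N$ of degree at most three such that $\hat\theta=P_N(\boldsymbol h_N)$ satisfies

$$\sup_{\theta\in\Theta}\mathbb E_\theta(W_N-Z_N)^2\to0 .$$

In particular, this estimator is efficient at every $\theta$, and $NR_3(N)\to V$.

*Proof.* See Appendix A.5. ∎

The construction uses knowledge of the model. The training phase does not need it.

**Theorem 3 (Efficiency after training).** In the setting of Theorem 2, take $r=3$, let $m/n^3\to\infty$, and draw the true parameter $\theta$ from $\pi$. Then $\hat\theta_{\rm TS}$ satisfies $W_N-Z_N\to0$ in probability, and hence

$$\sqrt{NI(\theta)}\,(\hat\theta_{\rm TS}-\theta)\xrightarrow{d}\mathcal N(0,1).$$

If $m/(Nn^3)\to\infty$, the projection of $\hat\theta_{\rm TS}$ onto $\Theta$ has Bayes risk $(V+o(1))/N$.

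*Proof.* See Appendix A.6. ∎

For example, the first conclusion holds with $n=\lceil\log N\rceil$ and $m=n^4$. Theorem 3 concerns training on records of length $N$. We make no efficiency claim for the limiting estimator of [10], whose training quantiles are noiseless.

### 3.4 Discussion on Degenerate Models

Theorem 2 is false without some nondegeneracy. In the numerical example of [10], the data are $\mathcal N(\mu,\varsigma^2)$, the mean is known, and $\theta=\mu^2/\varsigma^2$. Every order statistic equals $\mu$ plus $\varsigma$ times a variable whose law is free of $\theta$. The mean of a second stage of degree $r$ is therefore a polynomial of degree at most $r$ in $\varsigma$. Hence, for all $N$,

$$R_r(N)\ \ge\ \min_{\deg Q\le r}\int\bigl(Q(\varsigma)-\mu^2/\varsigma^2\bigr)^2d\pi\ >\ 0 .$$

In that example, no fixed degree makes the Bayes risk tend to zero.

## 4 Application to Log-Scale Models

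Let $X$ have a smooth positive density $f$ on $\mathbb R$ and quantile function $c$. Assume that $\mathbb Ee^{tX}<\infty$ for all $t>0$, and that for some $\varepsilon_0>0$

$$\mathbb E\Bigl[e^{2\varepsilon_0|X|}\Bigl(1+\frac{f'(X)^2}{f(X)^2}\Bigr)\Bigr]<\infty.\tag{3}$$

The *log-scale model* generated by $X$ is $y=e^{\theta X}$, with $\Theta\subset(0,\infty)$. Its quantile function is $q_\theta=e^{\theta c}$. A standard normal $X$ gives the lognormal law, and $f(x)=\exp(x-e^x)$ gives the Weibull law with shape $1/\theta$.

**Theorem 4 (Exact degree threshold).** Every log-scale model satisfies Assumptions 1–2, and:

(i) $NR_1(N)\to\infty$.

(ii) $V<\liminf NR_2(N)\le\limsup NR_2(N)<\infty$. Any sequence of quadratic second stages is efficient at no more than finitely many $\theta$.

(iii) $NR_3(N)\to V$.

(iv) If $\pi$ is uniform on $[T,2T]$, then $\liminf_NNR_2(N)/V\to\infty$ as $T\to\infty$.

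*Proof.* See Appendix A.7. ∎

In the lognormal model, all pairs $\theta\ne s$ are admissible. With $\Delta=s-\theta$, we have $A(\theta,s)=\mathbb E[X(e^{\Delta X}-1)]=\Delta e^{\Delta^2/2}$, so

$$\delta(\theta,s)=2\Delta\bigl(e^{\Delta^2/2}-1\bigr).$$

There a quadratic in all $N$ order statistics is efficient at one parameter value at most. A cubic in $\lceil\log N\rceil$ of them can be efficient at every value in $\Theta$.

## 5 Conclusions

For log-scale models, the TS estimator can be made efficient at degree three and at no lower degree. The quadratic lower bound holds under Assumption 1 alone, and the cubic construction under Assumptions 1–2.

The results are asymptotic and do not address the numerical conditioning of the regression. We have not determined the exact asymptotics of $R_1(N)$ or the best constant at degree two. Vector parameters, and efficiency of the trained estimator at each fixed parameter value, remain open.

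## A Appendix: Proofs of Technical Results

### A.1 Proof of Lemma 1

If $n\ge CD$, we can select $D$ grid levels in $\Gamma_0$ whose $c$-values satisfy $|c_i-c_j|\ge|i-j|/(CD)$. Let $\Lambda_i$ be the Lagrange basis polynomials for these nodes. Then

$$|\Lambda_i|_1\le\frac{(CD)^{D-1}}{(i-1)!\,(D-i)!}\le C^D .$$

At the $i$th selected level, let $\boldsymbol\lambda_k$ equal the coefficient of $t^{k-1}$ in $\Lambda_i(t)$, divided by $\alpha_k\beta_ic_i$. Set its other entries to zero. The required identities follow from $\sum_ic_i^{l-1}\Lambda_i(t)=t^{l-1}$. ∎

### A.2 Proofs of Lemmas 2 and 3

*Lemma 2.* Put $S=\sum_j\ell_\theta(U_j)$, and let $\alpha$ be a $C^1$ function with compact support in the interior of $\Theta$. Integrating by parts in $\theta$, with the data and the randomization fixed, gives

$$\mathbb E\Bigl[(\hat\theta-\theta)\Bigl(\alpha S+\frac{\partial_\theta(\alpha\pi)}{\pi}\Bigr)\Bigr]=\mathbb E\alpha .$$

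Hence $\mathbb E[W_N\alpha S/\sqrt N]=\mathbb E\alpha+O(N^{-1/2})$. Also,

$$\mathbb E(\alpha S/\sqrt N-Z_N)^2=\int(\alpha-1/I)^2I\,d\pi,$$

which can be made arbitrarily small by the choice of $\alpha$. Thus $\mathbb E[W_NZ_N]\to V$. Since $\mathbb EZ_N^2=V$, the claim follows. ∎

*Lemma 3.* Put $w=v/q'$ and $\tilde P(U_1,\dots,U_N)=P(q(\boldsymbol U))$. The function $\tilde P$ is locally Lipschitz and square integrable. The derivative in the lemma equals $\sum_jw(U_j)\,\partial_j\tilde P$ almost surely, and each term is integrable because $q,v\in L^4$.

The function $w_\eta=\operatorname{sign}(w)(|w|-\eta)_+$ has compact support in $(0,1)$. Integration by parts in $U_j$ therefore gives

$$\mathbb E[w_\eta(U_j)\,\partial_j\tilde P]=-\mathbb E[w_\eta'(U_j)\tilde P].$$

As $\eta\to0$, we have $w_\eta\to w$ with $|w_\eta|\le|w|$, and $w_\eta'\to w'$ in $L^2$. Pass to the limit and sum over $j$. ∎

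### A.3 Proof of Theorem 1

(i) We may assume that the lower limit is finite. Take a subsequence attaining it, and polynomials whose risks are within $o(1/N)$ of $R_2(N)$. Put $\chi(\theta)=\mathbb E_\theta(W_N-Z_N)^2$. By the Cauchy–Schwarz inequality,

$$|B(\theta,s)-A(\theta,s)|\le\kappa(\theta,s)\sqrt{\chi(\theta)} .$$

Since $\kappa$ is symmetric, (2) gives

$$\frac{\bigl(|\delta(\theta,s)|-2|b(\theta)|-2|b(s)|\bigr)_+^2}{\kappa(\theta,s)^2}\le2\chi(\theta)+2\chi(s).$$

We have $b\to0$ in $L^2(\pi)$. By Fatou's lemma, $\iint\delta^2/\kappa^2\le4\liminf\int\chi\,d\pi$. Lemma 2 completes the proof.

(ii) Write $\kappa=\kappa(\theta,s)$. Apply Lemma 3 at each $q^t$ to smooth compactly supported functions with values in $[0,1]$, and integrate in $t$. This shows that the laws of $q^t(\boldsymbol U)$ and $q^0(\boldsymbol U)$ are within $t\kappa\sqrt N$ in total variation. The same bound holds jointly with independent random coefficients.

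Suppose that the polynomials $P$ are efficient at $\theta$. Fix $\eta>0$, and choose $\varphi\in C_c^\infty(\mathbb R)$ with $\|\varphi\circ q_\theta-\psi_\theta\|\le\eta$. By Chebyshev's inequality, the bound

$$\Bigl|P-\theta-\frac1N\sum_j\bigl(\varphi(y_j)-\mathbb E_\theta\varphi\bigr)\Bigr|\le\frac{10\eta}{\sqrt N}\tag{4}$$

fails under $\theta$ with probability at most $1/81+o(1)$. Put $\tau=1/(30\kappa\sqrt N)$. Then (4) holds for all three samples $q^t(\boldsymbol U)$, $t\in\{0,\tau,2\tau\}$, except with probability $3/81+1/10+o(1)$.

Because $\Phi$ is quadratic,

$$\Phi'(0)=\frac{-3\Phi(0)+4\Phi(\tau)-\Phi(2\tau)}{2\tau}.$$

By (4), replacing $\Phi(t)$ with $N^{-1}\sum_j\varphi(q^t(U_j))$ changes this quotient by at most $1200\kappa\eta$. By Taylor's formula and the law of large numbers, the new quotient converges in probability to $\int\varphi'(q_\theta)v$. Lemma 3 with $N=1$ identifies this limit as $\langle\varphi\circ q_\theta,\sigma_{\theta s}\rangle$, which is within $\kappa\eta$ of $A(\theta,s)$.

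Hence, for large $N$, $|\Phi'(0)-A(\theta,s)|\le C\kappa\eta$ with probability at least $3/4$, where $C$ is absolute. Efficiency at $s$ gives $|\Phi'(1)+A(s,\theta)|\le C\kappa\eta$ with probability at least $3/4$ in the same way. Finally, $\Phi(1)-\Phi(0)\to s-\theta$ in probability. By (1), $|\delta(\theta,s)|\le2C\kappa\eta$ for every $\eta$, so $\delta(\theta,s)=0$. ∎

### A.4 Proof of Lemma 4

Hoeffding's inequality gives $\mathbb P(|U_{(\lfloor\gamma N\rfloor)}-\gamma|>t+1/N)\le2e^{-2Nt^2}$. On a compact neighbourhood of $\Gamma$, the functions $q_\theta$ are uniformly $C^2$, and $U_{(\lfloor\gamma N\rfloor)}$ leaves this neighbourhood with exponentially small probability.

This exceptional event is negligible. Indeed, for some $\beta>0$, at least $\beta N$ observations have absolute value at least $|y_{(\lfloor\gamma N\rfloor)}|$. Thus $\mathbb P(|y_{(\lfloor\gamma N\rfloor)}|>t)\le2^N(Ct^{-4})^{\beta N}$ for large $t$, and the twelfth moments are bounded for large $N$. The first claim follows.

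By the Bahadur–Kiefer theorem [9],

$$\sup_{1/N\le\gamma\le1}\Bigl|\sqrt N\bigl(U_{(\lfloor\gamma N\rfloor)}-\gamma\bigr)-\frac1{\sqrt N}\sum_i\bigl(\gamma-\mathbb 1\{U_i\le\gamma\}\bigr)\Bigr|\to0$$

in probability. Replacing $\gamma$ by $u$ changes the normalized sum by a centred term of variance at most $|\gamma-u|$. Taylor's formula for $q_\theta$ and the moment bounds give the second claim. ∎

### A.5 Proof of Theorem 2

Fix $\eta>0$. It suffices to construct cubics with $\limsup_N\sup_\theta\mathbb E_\theta(W_N-Z_N)^2\le4\eta^2$. A diagonal argument then gives the first claim, and Lemma 2 gives $NR_3(N)\to V$.

**Step 1: Powers of the parameter.** For $n\ge C_0D$, define affine functions of $\boldsymbol x\in\mathbb R^n$ by

$$\omega_0=1,\qquad\omega_k(\boldsymbol x)=\sum_j\lambda_{kj}\bigl(x_j-a_0(\gamma_j)\bigr)\quad(1\le k\le D).$$

They satisfy $|\omega_k|_1\le C_1^D$, where $C_1\ge1$ depends only on the model. By Assumption 2, the difference $\omega_k(\boldsymbol h(\theta))-\theta^k/k!$ contains only Taylor terms of order above $D$. Hence, for every radius $\rho$,

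$$\bigl|\omega_k(\boldsymbol h(\theta))-\theta^k/k!\bigr|\le C_\rho^D/D!\qquad(\theta\in\mathbb C,\ |\theta|\le\rho).\tag{5}$$

Put $\bar\theta=\max(1,\max_\Theta|\theta|)$ and $\rho_0=(2C_1)^8\bar\theta$, and let $\mathbb D=\{\theta\in\mathbb C:|\theta|\le\rho_0\}$.

**Step 2: Nearly optimal weights.** For levels $u_1,\dots,u_K$ and $\boldsymbol p\in\mathbb R^K$, put

$$g_\theta[\boldsymbol p](u)=\sum_ip_i\,q_\theta'(u_i)\bigl(u_i-\mathbb 1\{u\le u_i\}\bigr),\qquad\dot{\boldsymbol q}_\theta=(\dot q_\theta(u_i))_i .$$

These functions are exactly the centred step functions with jumps among the $u_i$, and $\langle g_\theta[\boldsymbol p],\ell_\theta\rangle=\boldsymbol p^\top\dot{\boldsymbol q}_\theta$.

Let $\Pi$ be the orthogonal projection onto them. The set $\{\ell_\theta\}$ is compact in $L^2$. For a sufficiently fine fixed partition, $\Pi\ell_\theta/\|\Pi\ell_\theta\|^2$ is therefore within $\eta$ of $\psi_\theta$ for all $\theta\in\Theta$. It equals $g_\theta[\boldsymbol p^*(\theta)]$, where $\boldsymbol p^*$ is continuous and $\boldsymbol p^{*\top}\dot{\boldsymbol q}_\theta=1$. These are the classical optimal weights for selected quantiles; see [15].

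We now make the weights analytic on $\mathbb D$. Apply (5) with $k=1$, $\rho=\rho_0+1$, a large fixed $D$ and a fixed grid. By Cauchy's estimate, some fixed combination of finitely many quantiles has a $\theta$-derivative within $1/2$ of $1$ on $\mathbb D$. Adjoin its levels to the $u_i$, extend $\boldsymbol p^*$ by zeros, and write this derivative as $\boldsymbol\nu^\top\dot{\boldsymbol q}_\theta$. For a vector $\tilde{\boldsymbol p}$ of real polynomials, set

$$\boldsymbol p=\tilde{\boldsymbol p}+\frac{1-\tilde{\boldsymbol p}^\top\dot{\boldsymbol q}_\theta}{\boldsymbol\nu^\top\dot{\boldsymbol q}_\theta}\,\boldsymbol\nu .$$

Then $\boldsymbol p$ is analytic and $\boldsymbol p^\top\dot{\boldsymbol q}_\theta=1$ on $\mathbb D$. If $\tilde{\boldsymbol p}\to\boldsymbol p^*$ uniformly on $\Theta$, then also $\boldsymbol p\to\boldsymbol p^*$. We can therefore fix $\tilde{\boldsymbol p}$ so that

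$$\sup_\Theta\|g_\theta[\boldsymbol p(\theta)]-\psi_\theta\|\le2\eta.\tag{6}$$

From now on, $D$ is the least integer with $D!\ge N$, $L=\lfloor D/8\rfloor$ and $M=D-L$. Then $D=o(\log N)$, so $n\ge C_0D$ for large $N$, and

$$C^D=N^{o(1)},\qquad L!=N^{1/8+o(1)},\qquad M!=N^{7/8+o(1)} .$$

Choose grid levels $\gamma_{j_i}\to u_i$, and put $z_i=x_{j_i}$ and $a_{ik}=a_k(\gamma_{j_i})$. The function $\sum_ip_i(\theta)\dot q_\theta(\gamma_{j_i})$ tends to $1$ uniformly on $\mathbb D$. Divide $p_i$ by this function, and let $\hat p_i(\theta)=\sum_{l\le L}p_{il}\theta^l$ be the Taylor polynomial of the quotient.

Cauchy's estimate gives $|p_{il}|\le C\rho_0^{-l}$. The truncation error on $\Theta$ is thus $O((\bar\theta/\rho_0)^{L+1})=O((2C_1)^{-D})$. Next, $\zeta_i(\theta)=\sum_{k\le M}a_{ik}\theta^k/k!$ approximates $q_\theta(\gamma_{j_i})$, together with its $\theta$-derivative, within $C^D/M!=N^{-7/8+o(1)}$. Consequently, uniformly on $\Theta$,

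$$\hat p_i\to p_i,\qquad 1-\sum_i\hat p_i\dot\zeta_i=O\bigl((2C_1)^{-D}\bigr).\tag{7}$$

**Step 3: The cubic.** Write $t_k=k!\,\omega_k$, and define

$$F=t_1+\sum_{i=1}^K\sum_{l=0}^Lp_{il}\Biggl[t_l\Bigl(z_i-\sum_{k=0}^M\frac{a_{ik}}{k!}t_k\Bigr)+\sum_{k=2}^M\frac{a_{ik}}{k!}\sum_{j=1}^{k-1}t_{l+k-1-j}\,(t_{j+1}-t_1t_j)\Biggr].$$

All indices of $t$ lie in $\{0,\dots,D\}$. First regard $F$ as a cubic in independent variables $\omega_1,\dots,\omega_D,z_1,\dots,z_K$. Since

$$\frac{(l+k-1-j)!\,(j+1)!}{k!}\le\frac{(l+k)!}{k!}\le2^DL!,$$

we have $|F|_1\le C^DL!=N^{1/8+o(1)}$ in these variables.

Consider the *ideal point* $t_k=\theta^k$, $z_i=\zeta_i(\theta)$. There every bracket vanishes, so $F=\theta$. At this point, telescoping gives

$$\sum_{j=1}^{k-1}\theta^{k-1-j}\,d(t_{j+1}-t_1t_j)=dt_k-k\theta^{k-1}dt_1 .$$

The differential of the bracket is therefore $\theta^l(dz_i-\dot\zeta_i\,dt_1)$, and

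$$dF=\sum_i\hat p_i\,dz_i+\Bigl(1-\sum_i\hat p_i\dot\zeta_i\Bigr)dt_1.\tag{8}$$

Let $P(\boldsymbol x)$ be the cubic obtained by substituting the affine functions $\omega_k(\boldsymbol x)$ and $z_i(\boldsymbol x)$ into $F$. At $\boldsymbol x=\boldsymbol h(\theta)$, their values are bounded and, by (5), within $N^{-7/8+o(1)}$ of the ideal point. The value of $F$, and its gradient in $\ell^1$ norm, thus differ from their ideal values by at most $N^{-3/4+o(1)}$.

Passing to the variables $\boldsymbol x$ costs a factor $C^D=N^{o(1)}$. By (7) and $|t_1|_1\le C_1^D$, the last term of (8) contributes $O(2^{-D})$ to the gradient. Hence, uniformly on $\Theta$:

- $|P(\boldsymbol h(\theta))-\theta|\le N^{-3/4+o(1)}$;
- $\nabla P(\boldsymbol h(\theta))$ is within $o(1)$, in $\ell^1$ norm, of the vector with entries $p_i(\theta)$ at the positions $j_i$ and zeros elsewhere;
- $|P|_1\le N^{1/8+o(1)}$.

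Only levels in a fixed compact subset of $(0,1)$ occur in $P$. Expand $P$ about $\boldsymbol h(\theta)$. By Lemma 4 and the inequalities of Hölder and Minkowski, the terms of degree two and three in $\boldsymbol e$ have $L^2$ norm at most $C|P|_1/N=o(N^{-1/2})$. Applying Lemma 4 to the linear term gives

$$W_N=\frac1{\sqrt N}\sum_jg_\theta[\boldsymbol p(\theta)](U_j)+o(1)$$

in mean square, uniformly in $\theta$. The required bound follows from (6). ∎

### A.6 Proof of Theorem 3

We use the leave-one-out argument of [5,12]. There are $d=\binom{n+3}3$ features. Since $\boldsymbol h_N$ has a density, the design has full rank almost surely once $m\ge d$. Let $P_N$ be as in Theorem 2, with normalized error $W_N^*$ and Bayes risk $R^*=(V+o(1))/N$.

Add the test pair $(\boldsymbol h_N,\theta)$ to the training set. Let $H$ be its leverage, that is, its diagonal entry in the least-squares projection matrix. By the Sherman–Morrison formula, its residual in the enlarged fit is $(1-H)(\theta-\hat\theta_{\rm TS})$. The $m+1$ pairs are exchangeable, the leverages sum to $d$, and the fit has no larger residual sum of squares than $P_N$. Therefore

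$$\mathbb EH=\frac d{m+1},\qquad\mathbb E\bigl[(1-H)^2(\hat\theta_{\rm TS}-\theta)^2\bigr]\le R^*.\tag{9}$$

Put $\eta_N=\sqrt{d/m}\to0$. Let $\tilde\theta=\hat\theta_{\rm TS}$ if $H\le\eta_N$, and $\tilde\theta=P_N(\boldsymbol h_N)$ otherwise. This is a randomized estimator, because $H$ depends only on the features. By (9), $\mathbb P(H>\eta_N)\le\eta_N$ and

$$N\,\mathbb E(\tilde\theta-\theta)^2\le\frac{NR^*}{(1-\eta_N)^2}+\mathbb E\bigl[W_N^{*2}\,\mathbb 1\{H>\eta_N\}\bigr].$$

The variables $Z_N$ converge in law, and they and their limit all have second moment $V$. So $Z_N^2$, and hence $W_N^{*2}$, is uniformly integrable, and the right side tends to $V$. By Lemma 2, $\sqrt N(\tilde\theta-\theta)-Z_N\to0$ in mean square. The first claim follows because $\mathbb P(\tilde\theta\ne\hat\theta_{\rm TS})\to0$.

After projection onto $\Theta$, the squared error is at most $(1-H)^2(\hat\theta_{\rm TS}-\theta)^2+2H(\operatorname{diam}\Theta)^2$. The second claim follows from (9) and Lemma 2. ∎

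### A.7 Proof of Theorem 4

Throughout, we regard functions of $u$ as functions of $x=c(u)$.

**The assumptions and (iii).** We have $\dot q_\theta/q_\theta'=xf(x)/\theta$ and $\ell_\theta=-(1+xf'(x)/f(x))/\theta$. By (3), $xf$ and its derivative are integrable, so $xf$ vanishes at infinity. Assumption 1 follows. Since $a_k=c^k$, Assumption 2(a) is immediate, and Lemma 1 gives 2(b). Theorem 2 now proves (iii).

**Admissibility.** Let $\Delta=s-\theta$. Then

$$\frac v{(q^t)'}=f(x)\,\frac{e^{\Delta x}-1}{(1-t)\theta+tse^{\Delta x}} .$$

The fraction on the right and its $x$-derivative are bounded by $Ce^{|\Delta x|}$, uniformly in $t$. By (3), the pair is admissible when $0<|\Delta|<\varepsilon_0$. Moreover, $\sigma_{\theta s}=\xi_\Delta/\theta$, where

$$\xi_\Delta(x)=-\Delta e^{\Delta x}-(e^{\Delta x}-1)\frac{f'(x)}{f(x)} .$$

For $g\in L^2$, the function $G_g(\Delta)=\mathbb E[g(X)\xi_\Delta(X)]$ is analytic in the strip $|\operatorname{Re}\Delta|<\varepsilon_0$. By the Riemann–Lebesgue lemma, $G_g(i\omega)=o(|\omega|)$ as $\omega\to\pm\infty$. The identity theorem gives the following fact.

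> $(*)$ Neither $G_g(\Delta)$ nor $G_g(\Delta)-G_g(-\Delta)$ can equal a fixed nonzero multiple of $\Delta$ on a subset of $(-\varepsilon_0,\varepsilon_0)$ of positive measure.

For a polynomial estimator of degree at most two, put $g_\theta(u)=\sqrt N\bigl(\mathbb E_\theta[W_N\mid U_1=u]-\mathbb E_\theta W_N\bigr)$. Then $N^{-1/2}\sum_jg_\theta(U_j)$ is the orthogonal projection of $W_N$ onto the centred additive statistics. Hence

$$\|g_\theta\|^2\le\mathbb E_\theta W_N^2,\qquad B(\theta,s)=G_{g_\theta/\theta}(s-\theta).\tag{10}$$

**Proof of (i).** Suppose that $\mathbb EW_N^2$ is bounded along a subsequence of affine estimators. Pass to a further subsequence on which $b\to0$ almost everywhere. By Fatou's lemma, there is a $\theta$ with $b(\theta)\to0$ and $\liminf\mathbb E_\theta W_N^2<\infty$. By (10), we may assume that $g_\theta/\theta$ converges weakly to some $g$.

Since $\Phi$ is affine, Lemma 3 gives $B(\theta,s)=s-\theta+b(s)-b(\theta)$. In the limit, $G_g(s-\theta)=s-\theta$ for almost every $s\in\Theta$ near $\theta$. This contradicts $(*)$.

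**Lower bound in (ii).** The function $g=\psi_\theta/\theta$ does not depend on $\theta$, and

$$\delta(\theta,s)=G_g(\Delta)-G_g(-\Delta)-2\Delta .$$

By $(*)$, this analytic function of $\Delta$ is not identically zero. It is therefore nonzero for all sufficiently small $\Delta\neq0$. Theorem 1(i) gives the strict inequality. By Theorem 1(ii), the points at which a given sequence is efficient are uniformly separated, so there are finitely many.

**Upper bound in (ii).** Take $n=\lceil N^{1/3}\rceil$ and $c_j=c(\gamma_j)$, and let $J=\{j:\gamma_j\in[1/3,2/3]\}$. For $\boldsymbol x\in\mathbb R^n$, let $\tilde x_j$ be its linear interpolant at the level whose $c$-value is $-(c_j+c_{j+1})/2$. These levels stay in a compact subset of $(0,1)$. Define the quadratic

$$P(\boldsymbol x)=\frac{\sum_{j\in J}(x_{j+1}-x_j)\,\tilde x_j}{\sum_{j\in J}(c_{j+1}-c_j)} .$$

At $\boldsymbol x=\boldsymbol h(\theta)$, we have $\tilde x_j=e^{-\theta(c_j+c_{j+1})/2}+O(n^{-2})$. Each term of the numerator is then $\theta(c_{j+1}-c_j)+O(n^{-3})$, so $P(\boldsymbol h(\theta))=\theta+O(n^{-2})$.

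The sums $\sum|x_{j+1}-x_j|$ and $\sum|\tilde x_{j+1}-\tilde x_j|$ are bounded at this point. Summation by parts gives $\|\nabla P(\boldsymbol h(\theta))\|_1=O(1)$. Also $|P|_1=O(n)$. By Lemma 4, the root mean squared error is $O(n^{-2}+N^{-1/2}+n/N)=O(N^{-1/2})$, uniformly on $\Theta$.

**Proof of (iv).** Here $V$ is a constant multiple of $T^2$. If the claim fails, there are $T\to\infty$, $N\ge T^4$ and quadratic estimators with $\mathbb EW_N^2\le CT^2$, where $C$ does not depend on $T$. Then $\int b^2d\pi\to0$, and (10) gives $\int\|g_\theta/\theta\|^2d\pi\le C$. Along a subsequence, $\int(g_\theta/\theta)\,d\pi$ converges weakly to some $g$.

Fix $\Delta\in(0,\varepsilon_0)$. Integrate (2), with $s=\theta+\Delta$, over $\theta\in[T,2T-\Delta]$ against $\pi$. Extend each of the two integrals on the left to the whole of $[T,2T]$, using the expression for $B$ in (10). By the Cauchy–Schwarz inequality, this changes them by $O(T^{-1/2})$. In the limit,

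$$G_g(\Delta)-G_g(-\Delta)=2\Delta\qquad(0<\Delta<\varepsilon_0),$$

which contradicts $(*)$. ∎
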